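# Feature Distortion has a Short Proof and a Dimension-Free Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-tuning every layer of a pretrained model can damage its accuracy out-of-distribution (OOD). Kumar, Raghunathan, Jones, Ma, and Liang (2022) explain this with a lower bound on the OOD error of a two-layer linear network, valid throughout training. We prove their theorem from scratch in about a page. The error of the network is one side of a triangle whose other sides record the error of the head and the drift of the features, and this triangle bounds both. The argument also removes the dependence on the feature dimension. The printed inequality needs a correction to its constant and to its dependence on the norm of the target, as we show by counterexample. We prove the corrected inequality with the best possible absolute constant.

## 1 Introduction

A pretrained feature extractor is usually adapted to a new task by attaching a linear head and training both parts together. Kumar et al. (2022) found that, under a large distribution shift, this can be worse than training the head alone. The features move on the span of the training data and stay fixed on its orthogonal complement, so one head cannot serve both subspaces.

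Their main result (Theorem 3.3 of arXiv:2202.10054) makes this quantitative for two-layer linear networks. It states that, at every time during fine-tuning,

$$
\sqrt{L_{\mathsf{ood}}}\;\ge\;\sqrt{\sigma_{\min}(\Sigma)}\left(\frac{c}{\kappa}\,\frac{\min(\varphi,\varphi^2/W)}{(1+W)^2}-\epsilon\right),
\tag{1.1}
$$

with $\kappa=\sqrt k$. Here $k$ is the number of features, $W$ is the norm of the target, and $\Sigma$ is the OOD second moment. The quantities $\varphi$ and $\epsilon$ measure the errors of the initial head and features, and $c$ is the cosine of a principal angle. Section 2 gives the definitions.

In this work we give a short proof, under the same hypotheses, of the bound with $2$ in place of $\sqrt k$ and $\epsilon W$ in place of $\epsilon$ (Theorem 3.1).

**Technical challenges.** The trajectory has no known closed form, so both proofs rely on two conserved quantities. The difficulty is to extract an error bound from them. The original proof uses six lemmas, constructs a test input with prescribed features, bounds a Frobenius norm, propagates three error terms, and inverts the resulting polynomial inequality. We use one decomposition of the error vector, followed by a scalar estimate with two cases.

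**A necessary correction.** Inequality (1.1) cannot be proved exactly as printed, because it has counterexamples for every $k$. Our theorem implies (1.1) with $\kappa=2\max(1,W)$, so it gives the printed inequality whenever $\sqrt k\ge 2\max(1,W)$. This value of $\kappa$ is always within a factor of two of the best possible, and is asymptotically optimal for small and for large $W$ (Section 3.3).

## 2 Setup

We work in the overparameterized linear setting of Kumar et al. All norms are Euclidean norms of vectors or operator norms of matrices.

**Task and evaluation.** A model consists of a feature extractor $B\in\mathbb R^{k\times d}$ and a head $v\in\mathbb R^k$, and predicts $v^\top Bx$. The target is $w_\star=B_\star^\top v_\star\ne0$, where $B_\star$ has orthonormal rows. Put $W=\|w_\star\|=\|v_\star\|$. The OOD inputs have an invertible second moment $\Sigma$, and the OOD error is

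$$
L_{\mathsf{ood}}(v,B)=(B^\top v-w_\star)^\top\Sigma\,(B^\top v-w_\star).
$$

**Initialization.** The pretrained extractor $B_0$ has orthonormal rows, and $\|B_0-UB_\star\|\le\epsilon$ for some rotation $U$. As in the original proof, we replace $(v_\star,B_\star)$ by $(Uv_\star,UB_\star)$. This leaves $w_\star$ unchanged and gives $\|B_0-B_\star\|\le\epsilon$. The initial head $v_0$ is arbitrary. Its alignment error $\varphi\ge0$ is defined in these coordinates by

$$
\varphi^2=\bigl|(v_0^\top v_\star)^2-W^4\bigr|.
$$

**Training data.** The inputs are the rows of $X\in\mathbb R^{n\times d}$, and the labels $Y\in\mathbb R^n$ may be arbitrary. The span $S=\operatorname{rowspace}(X)$ has dimension $m$, with $1\le m<d-k$. Let $P$ be the orthogonal projection onto $S^\perp$, and let

$$
c=\cos\theta_{\max}\bigl(\operatorname{rowspace}(B_0),S^\perp\bigr)\in[0,1].
$$

By definition, $c$ is the $k$-th singular value of $F^\top B_0^\top$, where the columns of $F$ are an orthonormal basis of $S^\perp$. This matrix has $k$ columns and more than $k$ rows, and $P=FF^\top$, so

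$$
\|PB_0^\top z\|\ge c\|z\|\qquad\text{for all }z\in\mathbb R^k.
\tag{2.1}
$$

**Training method.** Fine-tuning is the gradient flow of $\|XB^\top v-Y\|^2$ started at $(v_0,B_0)$:

$$
\partial_t v=-Bg,\qquad \partial_t B=-vg^\top,\qquad\text{where } g=2X^\top(XB^\top v-Y)\in S.
\tag{2.2}
$$

## 3 Theory: one triangle controls the head and the features

We first explain the argument (Section 3.1), then state the theorem (Section 3.2) and compare it with the printed inequality (Section 3.3).

### 3.1 Key intuitions

Compare the fine-tuned predictor with the one that puts the correct head on the pretrained features:

$$
\underbrace{B^\top v-B_0^\top v_\star}_{\delta}
=\underbrace{(B-B_0)^\top v_\star}_{p}
+\underbrace{B^\top(v-v_\star)}_{q}.
\tag{3.1}
$$

The vector $p$ comes from the drift of the features, and $q$ from the error of the head.

*1. The two errors cannot cancel.* Every update to a row of $B$ lies in $S$, so $p\in S$. When $c>0$, the vector $q$ leaves $S$ unless $v=v_\star$. Hence $\delta=0$ forces both $v=v_\star$ and $p=0$.

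*2. The two errors cannot both vanish.* The flow conserves $(v^\top v_\star)^2-\|B^\top v_\star\|^2$. If $p=0$, the second term has its initial value, and therefore so does the first. If also $v=v_\star$, this says that $\varphi=0$.

### 3.2 Lower bound on the OOD error of fine-tuning

**Theorem 3.1.** *In the setting of Section 2, suppose $c>0$. Then for every $t\ge0$,*

$$
\sqrt{L_{\mathsf{ood}}(v(t),B(t))}\;\ge\;\sqrt{\sigma_{\min}(\Sigma)}\left(\frac c2\,\frac{\min(\varphi,\varphi^2/W)}{(1+W)^2}-\epsilon W\right).
\tag{3.2}
$$

**Proof sketch.** View (3.1) as a triangle. Projecting it onto $S^\perp$ bounds $\|v-v_\star\|$ in terms of $\|\delta\|$. Computing its area in two ways does the same for $\|p\|$. The conservation law then bounds $\varphi$. Appendix A.1 contains the complete proof.

### 3.3 Our bound vs. the printed bound

We can also keep the term $-\epsilon$ and change only the denominator $\kappa$.

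**Corollary 3.2.** *Under the same hypotheses, (1.1) holds for all $t\ge0$ with $\kappa=2\max(1,W)$.*

*Proof.* Let $E=\sqrt{L_{\mathsf{ood}}/\sigma_{\min}(\Sigma)}$. Theorem 3.1 is a lower bound on $E+\epsilon W$, and $E+\epsilon W\le\max(1,W)(E+\epsilon)$. ∎

**A counterexample to the printed bound.** Take $k=1$, $d=3$, $\Sigma=I$, the single input $X=(1,0,0)$ with its correct label, and

$$
B_0=(\tfrac45,\tfrac35,0),\qquad B_\star=(\tfrac35,\tfrac45,0),\qquad v_\star=3,\qquad v_0=\tfrac{\sqrt{263}}4.
$$

The flow conserves $v^2-B_{11}^2$ and converges to $v=4$, $B=(\frac9{20},\frac35,0)$ (Appendix A.2). At this point $B^\top v=w_\star$, so the OOD error tends to zero. However, $c=\frac35$, $\epsilon=\frac{\sqrt2}5$, and $\varphi^2=\frac{1071}{16}>64$. The right side of (1.1), with $\kappa=\sqrt k=1$, therefore exceeds $\frac3{10}-\frac{\sqrt2}5>0$.

The violation is strict at some finite time, so by continuity it persists for nearby $v_0$. It thus also has positive probability under Gaussian initialization. The same construction works for any number of features.

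**Proposition 3.3.** *Fix $k\ge1$, $W>0$, and $\kappa>0$. If (1.1) holds at all times in all instances with these values of $k$ and $W$ and with labels $Y=Xw_\star$, then*

$$
\kappa\;\ge\;2\max(1,W)\,\frac{1+W^2}{(1+W)^2}.
\tag{3.3}
$$

*Moreover, for each $k$, the factor $\frac12$ in (3.2) cannot be replaced by a larger constant, even when $\epsilon=0$.*

**Interpretation.** The right side of (3.3) exceeds $2W-4$ and tends to $2$ as $W\to0$. The printed choice $\kappa=\sqrt k$ is therefore:

- valid when $k\ge4$ and $W\le\sqrt k/2$, by Corollary 3.2;
- invalid when $W\ge\sqrt k/2+2$;
- invalid when $k\le3$ and $W$ is small enough.

We do not decide the printed constant for pairs $(k,W)$ where $\sqrt k$ lies between the right side of (3.3) and $2\max(1,W)$. The fraction in (3.3) is at least $\frac12$, so for those pairs Corollary 3.2 gives at least half of the printed leading term.

The comparisons with linear probing and with probing followed by fine-tuning in Kumar et al. (their Theorem 3.5 and Proposition 3.7) use (1.1) with $k$ and $W$ fixed. They need only some finite $\kappa$, so the correction does not affect them.

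## 4 Related work and discussion

**The original proof.** The closest work is Kumar et al. (2022), and we know of no other proof of their bound. We keep their choice of invariants, their idea of locating the head from $S^\perp$, and their idea of evaluating the balancedness identity at $v_\star$. The simplifications are as follows.

- Projecting (3.1) replaces the construction of a test input in their Lemmas A.5 and A.6 and Step 1.
- We read the operator norm of $B$ directly from the invariant. This removes their trace estimate (Step 2A), which is where $\sqrt k$ enters.
- The area of the same triangle replaces the chain of triangle inequalities in their Step 2B.
- We measure error from $B_0^\top v_\star$, so $\epsilon$ enters only once. Two short cases then replace their final expansion and contrapositive.

The discrepancy with the printed statement can be traced in their proof. Step 2A puts $v_\star$ in place of the current head, and the term $\Delta_4$ omits the contribution $\epsilon\|v_\star\|$ from Step 1. The closing simplification drops absolute constants and replaces $(1+W^2)^2$ by $(1+W)^2$.

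**Conservation laws in linear networks.** Conservation of $BB^\top-vv^\top$, known as balancedness, appears in Arora et al. (2018) and Du et al. (2018). We rederive it below. The scalar dynamics in our counterexample are standard (Saxe et al., 2014; Min et al., 2021).

**Other analyses of fine-tuning.** Shachaf et al. (2021) study deep linear networks with balanced layers. Tomihari and Sato (2024) recover the invariance of the features on $S^\perp$ in the neural tangent kernel regime. Boursier and Flammarion (2026) analyze two-timescale fine-tuning of ReLU networks and observe in experiments that it causes little distortion.

## 5 Conclusion

The feature distortion theorem follows from two conservation laws and the geometry of one triangle. The resulting bound does not weaken as the number of features grows, has an optimal absolute constant, and scales the pretraining error by the norm of the target.

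## A Proofs for Section 3

### A.1 Feature distortion bound

*Proof of Theorem 3.1.* By (2.2), the rows of $\partial_tB$ lie in $S$, and

$$
\partial_t(BB^\top)=-vg^\top B^\top-Bgv^\top=\partial_t(vv^\top).
$$

Hence at every time the rows of $B-B_0$ lie in $S$, and

$$
BB^\top+v_0v_0^\top=I+vv^\top.
\tag{A.1}
$$

Fix a time and write

$$
u=v-v_\star,\qquad p=(B-B_0)^\top v_\star\in S,\qquad q=B^\top u,\qquad r=\|p+q\|/c.
$$

Since $p+q=B^\top v-B_0^\top v_\star$ and $\|B_0^\top v_\star-w_\star\|\le\epsilon W$, we have $\sqrt{L_{\mathsf{ood}}}\ge\sqrt{\sigma_{\min}(\Sigma)}\,(cr-\epsilon W)$. It therefore suffices to prove

$$
\min(\varphi,\varphi^2/W)\le2(1+W)^2r.
\tag{A.2}
$$

**Step 1: Bound the head error and the feature drift.** We have $P(p+q)=Pq=PB_0^\top u$, so (2.1) gives

$$
cr\ge\|Pq\|\ge c\|u\|.
$$

Thus $\|u\|\le r$. Both matrices on the left of (A.1) are positive semidefinite, so

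$$
\|B\|,\ \|v_0\|\;\le\;b:=\sqrt{1+(W+r)^2}.
$$

Consider the triangle with sides $p$, $q$, and $p+q$. Its base $p$ lies in $S$, so its height is at least $\|Pq\|$. Twice its area is at most the product of the other two side lengths. Hence

$$
\|p\|\cdot c\|u\|\;\le\;2\,\mathrm{Area}\;\le\;\|p+q\|\,\|q\|\;\le\;cr\cdot b\|u\|.
$$

This gives $\|p\|\le br$ if $u\ne0$. If $u=0$, then $\|p\|=cr\le br$ directly.

**Step 2: Bound the alignment error.** Let $\rho=W/(2+2W)$. Since $\rho\le\frac12\min(1,W)$, we have $\sqrt{1+(W+\rho)^2}\le1+W$, and therefore

$$
b\le(1+W)\max(1,r/\rho).
$$

*Case $r\ge\rho$.* Both $(v_0^\top v_\star)^2$ and $W^4$ lie in $[0,W^2b^2]$, so

$$
\varphi\le Wb\le W(1+W)\,r/\rho=2(1+W)^2r.
$$

*Case $r\le\rho$.* Now $b\le1+W$ and $r\le\frac12$. Let $h=\|B^\top v_\star\|$. Evaluating the quadratic forms in (A.1) at $v_\star$ gives

$$
(v_0^\top v_\star)^2-W^4=\bigl[(v^\top v_\star)^2-W^4\bigr]-\bigl[h^2-W^2\bigr].
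$$

By Step 1, $|v^\top v_\star-W^2|\le Wr$ and $|h-W|\le\|p\|\le br\le W/2$. In particular $h\le\frac32W$. We also have $h\le bW\le W+W^2$, so $bh\le h+Wh\le W+\frac52W^2$. Factoring the two differences of squares yields

$$
\begin{aligned}
\varphi^2&\le Wr(2W^2+Wr)+r(bW+bh)\\
&\le Wr\Bigl[2W^2+\tfrac12W+(1+W)+\bigl(1+\tfrac52W\bigr)\Bigr]
=2W(1+W)^2r.
\end{aligned}
$$

In both cases (A.2) holds. ∎

### A.2 Counterexamples and optimality

This subsection is needed only for the comparison in Section 3.3.

*Proof of Proposition 3.3.*

**Step 1: Choose a family of instances.** Let $e_i$ denote the standard basis vectors, and take $d=k+2$, $\Sigma=I$, and $X=e_1^\top$. For $\gamma\in(0,1)$, write $\bar\gamma=\sqrt{1-\gamma^2}$. Let $M_\gamma$ have first row $\bar\gamma e_1+\gamma e_2$ and remaining rows $e_3,\dots,e_{k+1}$. Given $0<c\le\gamma<1$ and $\tau>1$, set

$$
B_0=M_c,\quad B_\star=M_\gamma,\quad v_\star=We_1,\quad v_0=\nu e_1,\quad
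\nu=\sqrt{\tau^2W^2+\bar c^{\,2}-\bar\gamma^2/\tau^2}.
$$

The cosine of the largest principal angle is $c$, the label is $Y=W\bar\gamma$, and $\varphi^2=W^2(\nu^2-W^2)$. We take $\epsilon=\|M_c-M_\gamma\|$.

**Step 2: Find the limit of the flow.** Only the entries $a=B_{11}$ and $s=v_1$ move. They satisfy

$$
\partial_ta=-2s(as-Y),\qquad\partial_ts=-2a(as-Y).
$$

So $s^2-a^2$ is constant, and $\partial_t(as)=-2(a^2+s^2)(as-Y)$. The product $as$ moves monotonically from $\bar c\nu>0$ towards $Y>0$. It converges to $Y$ because $a^2+s^2\ge2as\ge2\min(\bar c\nu,Y)$.

It follows that $(a,s)$ stays in the positive quadrant and converges to the unique point there with $as=Y$ and $s^2-a^2=\nu^2-\bar c^{\,2}$. By the choice of $\nu$, this point is $(\bar\gamma/\tau,\tau W)$. Hence

$$
\sqrt{L_{\mathsf{ood}}}\;\longrightarrow\;E_\infty:=W|\tau c-\gamma|.
$$

The example in Section 3.3 is the case $k=1$, $W=3$, $c=\frac35$, $\gamma=\frac45$, $\tau=\frac43$.

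**Step 3: Take limits in the parameters.** Fix $\tau$ close to $1$ and let $c\to0$. If $W\le1$, choose $\gamma=c$, which gives $\epsilon=0$. If $W>1$, choose $\gamma=\tau c$, which gives $E_\infty=0$. With either choice,

$$
\frac{E_\infty+\epsilon}{c}\to(\tau-1)\min(1,W),\qquad
\varphi^2\to W^2(\tau^2-1)(W^2+\tau^{-2}).
$$

For $\tau$ close enough to $1$, the second limit is less than $W^2$, so the minimum in (1.1) is $\varphi^2/W$. Thus (1.1) requires

$$
\kappa\ge\max(1,W)\,\frac{(\tau+1)(W^2+\tau^{-2})}{(1+W)^2}.
$$

Letting $\tau\downarrow1$ proves (3.3).

Finally, the instances used for $W\le1$ have $\epsilon=0$, and the right side of (3.3) tends to $2$ as $W\to0$. So no constant larger than $\frac12$ is valid in (3.2). ∎
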